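# The Minimal Size of Sub-network Laplace Approximations: Sharp Bounds and a New Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-network Laplace approximations treat a few weights of a neural network as random and freeze the rest. They are known to underestimate the predictive variance of the full Laplace approximation. We determine how many random weights are needed to remove this error when the prior variances of the retained weights may be reset. Let $d$ be the effective dimension of the full model, and let $\kappa$ bound the kurtosis of the gradient under the test distribution. We prove that $d+O(\kappa/\varepsilon^2)$ weights reproduce the full predictive variance, input by input, with average error at most $\varepsilon$ times the average variance. This holds for every Gauss–Newton matrix, every network size and every shift between training and test inputs. A matching lower bound holds even for arbitrary covariances on the retained weights. Without any distributional assumption, $d+\Theta(J/\varepsilon^2)$ weights are sufficient, and in the worst case necessary, to preserve the joint covariance at $J$ inputs. The sub-networks are found by *Martingale-Laplace*, a randomized pruning method whose predictive variance is unbiased.

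## 1 Introduction

Credible intervals, active learning and Thompson sampling all require a network to report its uncertainty at each input. The linearized Laplace approximation supplies such a report (MacKay, 1992; Foong et al., 2019), but it involves a dense covariance over all $p$ weights.

One remedy is to restrict the posterior to a low-dimensional subspace (Faller and Martin, 2025). A prediction then still needs all $p$ gradient coordinates. A *sub-network* approximation keeps only $k$ weights random, such as the last layer (Riquelme et al., 2018) or the weights of largest marginal variance (Daxberger et al., 2021). Daxberger et al. name closeness of the predictive distributions as the ideal criterion. They optimize a surrogate in weight space instead, and multiply the prior precision by $k/p$ as a correction.

Raha, Khare and Patra (2026) analyze the predictive criterion directly. They prove that every sub-network that keeps the original prior underestimates the average predictive variance. They also propose Gradient-Laplace and Greedy-Laplace, and show that the former finds the best subset when the curvature is a diagonal matrix plus a permutation-invariant one. These results compare sub-networks with each other. They leave open whether any small sub-network is close to the full approximation.

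With the original prior the answer can be no: a wide network may need a constant fraction of its weights (Section 2.2). We show that resetting the independent priors on the retained weights changes the answer. The worst-case number of weights needed for relative error $\varepsilon$ is

$$d+\Theta(\kappa/\varepsilon^2),$$

where $d$ is MacKay's effective number of parameters and $\kappa$ is a fourth-moment constant of the test gradients (Theorems 1 and 2). **The coefficient of $d$ is exactly one, and the price of accuracy is additive.** Theorem 3 gives an additive law for joint predictions with no moment assumption. In the idealized setting of Raha et al., Theorem 4 shows that the optimal relative error is $(1-k/d)_+$, up to $3\sqrt{\kappa/d}$, for *every* problem.

The closest guarantees come from sparsification. Leverage-score sampling approximates a regularized kernel matrix with $O(d\log d/\varepsilon^2)$ reweighted features (Bach, 2017; Cohen et al., 2017). Barrier methods remove the logarithm (Batson et al., 2012; Cohen et al., 2016). Applied to the training data together with $J$ test inputs, they give $O((d+J)/\varepsilon^2)$ weights. Theorem 3 removes the factor $\varepsilon^{-2}$ and the constant from $d$, and Theorem 1 also removes the dependence on the number of test inputs.

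Our method adapts an idea of Li and Schild (2018). They contract or delete low-energy edges of a graph so that the inverse Laplacian is a martingale, and preserve a $J$-dimensional subspace with $O(J\log J/\varepsilon^2)$ edges. Here the two operations become freezing a weight and giving it a flat prior. Flat weights remain in the sub-network, so we must also count them. We do this with a determinant martingale, in the spirit of the unbiasedness identities for determinantal sampling (Dereziński et al., 2020; Mutný et al., 2020). The potential used for Theorem 3 comes from Batson et al. (2012) and Allen-Zhu et al. (2015); see also Lau et al. (2025).

Section 2 fixes notation, Section 3 describes the method, and Section 4 states the results. All proofs are in the appendix.

## 2 Setup

### 2.1 Linearized Laplace Approximation

Let $g(x)\in\mathbb R^p$ be the gradient of the network output with respect to the weights, evaluated at the MAP estimate. The Laplace precision is $\Omega=H+V$, where $V\succ0$ is the diagonal prior precision and $H$ is the Gauss–Newton matrix. In regression with noise variance $\sigma_0^2$,

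$$H=\sigma_0^{-2}\sum_{j=1}^N g(x_j)g(x_j)^T .$$

We use only that $H\succeq0$, so classification is covered as well. Put

$$\Sigma=\Omega^{-1},\qquad PV_{full}(x)=g(x)^T\Sigma g(x),\qquad d=\operatorname{tr}(H\Sigma).$$

We call $d$ the *effective dimension*. It is at most the rank of $H$.

Test inputs are drawn from a distribution $F$, which need not be related to the training data. Write $E_x$ for expectation under $F$ and $\mathbb E$ for expectation over the algorithm's randomness. Let

$$\Lambda=E_x[g(x)g(x)^T],\qquad \overline{PV}=E_x\,PV_{full}(x)=\operatorname{tr}(\Lambda\Sigma).$$

### 2.2 Retuned Sub-networks

A *retuned sub-network* is a set $S$ of weights together with a diagonal prior precision $D\succeq0$ on $S$ such that $H_{S,S}+D\succ0$. Its covariance $C$ is $(H_{S,S}+D)^{-1}$ padded with zeros, and its predictive variance is

$$PV(C;x)=g(x)^TCg(x).$$

The predictive mean remains the MAP prediction. We call $i\in S$ *flat* if $D_{ii}=0$ and *active* if $D_{ii}>0$. A flat prior can be replaced by a sufficiently wide proper one with an arbitrarily small change in $C$.

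Removing a weight $i$ from $S$ changes the covariance to

$$C-\frac{c_ic_i^T}{C_{ii}},\qquad c_i=Ce_i. \tag{1}$$

Thus the usual choice $D=V_{S,S}$ underestimates the variance at every input. The loss can be almost total. Take $f(x)=w^{-1/2}\sum_{j\le w}a_j\phi(b_j^Tx)$ with Lipschitz $\phi$, bounded weights, bounded inputs of fixed dimension, and $V=I$. Then $PV(C;x)\le\|g_S(x)\|^2=O(|S|/p)$, although $d\le N$ at every width $w$.

## 3 Proposed Method

**Martingale-Laplace Method.** We start from the full model and change one prior precision at a time. For an active weight $i$, define

$$u_i=D_{ii}C_{ii}\in(0,1],\qquad \gamma_i=\frac1{\max(u_i,1-u_i)}\in[1,2].$$

A *move* at $i$ with sign $s\in\{-1,1\}$ is the replacement

$$D_{ii}\ \leftarrow\ D_{ii}\,\frac{1-s\gamma_i(1-u_i)}{1+s\gamma_iu_i}, \tag{2}$$

where an infinite value means that $i$ is removed from $S$. Lemma 1 shows that its effect on the covariance is

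$$C\ \leftarrow\ C+s\,\gamma_iD_{ii}\,c_ic_i^T. \tag{3}$$

If $u_i\ge1/2$, the negative sign removes the weight. If $u_i\le1/2$, the positive sign makes it flat. A fair sign therefore preserves $C$ in expectation and deactivates $i$ with probability at least $1/2$. We apply such moves to weights that have little influence on the test variance.

> **Algorithm 1: Martingale-Laplace**
>
> **Require** $H$, $V$, $\Lambda$, and an integer $m\ge0$.
>
> **Initialize** $S=\{1,\dots,p\}$ and $D=V$.
>
> **While** the number $n$ of active weights exceeds $m$:
> 1. Draw active indices uniformly until one satisfies $D_{ii}\,c_i^T\Lambda c_i\le 2\operatorname{tr}(\Lambda C)/n$.
> 2. Apply (2) at this index with an independent fair sign.
>
> **Return** $S$ and $D$.

**Computational Complexity.** By Lemma 1(a), each draw in Step 1 succeeds with probability at least $1/2$. The expected number of moves is at most $2p$.

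Suppose that $H=G^TG$ and $\Lambda=\tilde G^T\tilde G$, where $G$ has $N\le p$ rows and $\tilde G$ has $N'$ rows. For $i\in S$ we have $D_{ii}c_i=e_i-CG^TGe_i$. Hence $Gc_i$, $\tilde Gc_i$ and $u_i$ can be computed from $GCG^T$ and $\tilde GCG^T$. These two matrices are initialized by the Woodbury identity and receive one rank-one update per move. The expected cost is $O(pN(N+N'))$ arithmetic operations, and no $p\times p$ matrix is formed.

## 4 Theoretical Results and Guarantees

**Evaluation criterion.** We measure the discrepancy of a sub-network by

$$\operatorname{Dis}(C)=E_x\big|PV(C;x)-PV_{full}(x)\big|.$$

Under the original prior the difference has constant sign, so this is the gap in average variance used by Raha et al. Once the prior is retuned, the absolute value matters: too much variance at one input cannot offset too little at another.

Our only distributional assumption is a kurtosis bound.

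**(K)** For all $c\in\mathbb R^p$, $\;E_x(c^Tg(x))^4\le\kappa\,(c^T\Lambda c)^2$.

A sub-Gaussian condition such as (A4) of Raha et al. implies (K) with bounded $\kappa$. If the inputs are Gaussian and the network is a polynomial of degree $r$ in $x$, hypercontractivity gives $\kappa\le9^r$, whatever the width and the trained weights.

Our first result is proved in Appendix A.2.

**Theorem 1.** *Assume (K) and let $m\ge64$. The output of Algorithm 1 satisfies $\mathbb E\,PV(C;x)=PV_{full}(x)$ for $F$-almost every $x$, and*

$$\mathbb E|S|\le d+m,\qquad \mathbb E\,E_x\big(PV(C;x)-PV_{full}(x)\big)^2\le\frac{64\kappa}{m}\,\overline{PV}^{\,2}.$$

*With probability at least $1/4$, both*

$$|S|\le\lceil d\rceil+m\qquad\text{and}\qquad \operatorname{Dis}(C)\le16\sqrt{\kappa/m}\;\overline{PV}.$$

The theorem concerns the actual Gauss–Newton matrix. It imposes no condition on $N$, on $p$, on the spectrum or off-diagonal entries of $H$, or on the relation between $H$ and $\Lambda$. The sub-network has at most $\lceil d\rceil$ flat weights, and at most $m$ further weights with individually tuned priors.

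The next result (Appendix A.3) shows that the dependence on size, effective dimension and kurtosis is optimal.

**Theorem 2.** *Let $k,d\ge0$ be integers and let $\kappa\ge9$. Put $\rho=\min\{1,\sqrt{\kappa/(k-d)}\}$ if $k>d$, and $\rho=1$ otherwise. Consider all problems that satisfy (K) and have effective dimension at most $d$.*

*(a) Each has a retuned sub-network with at most $k$ weights and $\operatorname{Dis}(C)\le16\rho\,\overline{PV}$.*

*(b) In one of them, every positive semidefinite $C$ supported on at most $k$ weights has $\operatorname{Dis}(C)\ge\rho\,\overline{PV}/60>0$.*

Part (b) allows correlated priors, tempering and variance inflation. In the worst case, none of these improves on independent priors by more than a constant factor in the error.

Part (b) also shows that (K) cannot simply be dropped. We can instead limit the dimension of the test gradients (Appendix A.4).

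**Theorem 3.** *There is an absolute constant $c_0$ with the following properties. Let $1\le J\le p$, let $\varepsilon\in(0,1)$, and put $k=\lceil d\rceil+\lceil c_0J/\varepsilon^2\rceil$.*

*(a) For every $J$-dimensional subspace $\mathcal G\subseteq\mathbb R^p$, some retuned sub-network with at most $k$ weights satisfies*

$$(1-\varepsilon)\,g^T\Sigma g\le g^TCg\le(1+\varepsilon)\,g^T\Sigma g\qquad\text{for all }g\in\mathcal G. \tag{4}$$

*(b) Let $\tau_J$ be the sum of all but the $J$ largest eigenvalues of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$. Some retuned sub-network with at most $k$ weights satisfies*

$$\Big[E_x\big(\sqrt{PV(C;x)}-\sqrt{PV_{full}(x)}\big)^2\Big]^{1/2}\le\varepsilon\,\overline{PV}^{\,1/2}+4\,\tau_J^{1/2}.$$

*(c) For every integer $d\ge0$, every $\varepsilon\le1/4$ and every $J\ge1/(4\varepsilon^2)$, there are a problem of effective dimension at most $d$ and a $J$-dimensional $\mathcal G$ for which any retuned sub-network satisfying (4) has at least $d+J/(32\varepsilon^2)$ weights.*

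Taking $\mathcal G$ to be spanned by the gradients at $J$ inputs preserves their whole joint covariance. This includes the variance of every contrast between the arms of a bandit. In part (b), $\tau_J$ is the least average variance lost by any covariance $C\preceq\Sigma$ of rank $J$. Sub-networks can thus be compared with the best dense subspace.

Finally, consider the idealized setting of Raha et al., in which $H=N\Lambda/\sigma_0^2$. This relation also holds exactly in regression when $F$ is the empirical distribution of the training inputs. Here $d$ is the threshold for each individual problem (Appendix A.5).

**Theorem 4.** *Suppose that $H=N\Lambda/\sigma_0^2\neq0$.*

*(a) Under (K), for every $k$,*

$$\Big(1-\frac kd\Big)_+\le\ \inf_{|S|\le k,\;D}\ \frac{\operatorname{Dis}(C)}{\overline{PV}}\ \le\Big(1-\frac kd\Big)_++3\sqrt{\frac\kappa d}.$$

*The upper bound is achieved with $D=0$.*

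*(b) Do not assume (K), and run Algorithm 1 with $m=0$. Then $D=0$ and $\mathbb E|S|=d$. For a set $A$ of inputs, let $\pi_A=E_x[1_APV_{full}]/\overline{PV}$. If $\pi_A>0$ and $\varepsilon\in(0,1)$, then*

$$\mathbb P\left(\left|\frac{E_x[1_A\,PV(C;x)]}{E_x[1_A\,PV_{full}(x)]}-1\right|\ge\varepsilon\right)\le2e^{-\varepsilon^2\pi_Ad/3}.$$

By a union bound, a single flat-prior sub-network of about $d$ weights has nearly the correct average variance on exponentially many prespecified subpopulations, provided each carries a fixed share of the total. The algorithm does not need to know them.

**Scope.** These results compare sub-networks with the full linearized Laplace approximation, not with the exact posterior. The matrix $\Lambda$ is treated as known, and $\kappa$ may be large when gradients are sparse or localized. Theorems 3 and 4(b) apply regardless of $\kappa$. We have not optimized the constants, and we report no experiments.

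## A Proofs of the Theoretical Results

### A.1 Properties of the moves

**Lemma 1.** *Let $C$ be the covariance of a retuned sub-network.*

*(a) $\sum_{i\text{ active}}D_{ii}c_ic_i^T\preceq C$, and $u_i\in(0,1]$ for every active $i$.*

*(b) If $0\preceq M\preceq H$, the eigenvalues of $MC$ lie in $[0,1]$. The multiplicity of $1$ as an eigenvalue of $HC$ is at least the number of flat weights.*

*(c) The move (2) produces a retuned sub-network with covariance (3). For at least one sign, $i$ ceases to be active.*

*Proof.* Pad $D$ with zeros. Then $CHC+CDC=C$, and both terms on the left are positive semidefinite.

(a) The sum equals $CDC\preceq C$. Comparing $(i,i)$ entries gives $D_{ii}C_{ii}^2\le C_{ii}$, and $C_{ii}>0$ for $i\in S$.

(b) Since $H_{S,S}\preceq H_{S,S}+D$, we have $0\preceq C^{1/2}MC^{1/2}\preceq C^{1/2}HC^{1/2}\preceq I$. For each flat $i$, $CHe_i=C(H+D)e_i=e_i$.

(c) Adding $\delta$ to $D_{ii}$ preserves positive definiteness of $H_{S,S}+D$ when $1+\delta C_{ii}>0$. By the Sherman–Morrison formula, it changes $C$ by $-\delta c_ic_i^T/(1+\delta C_{ii})$. The limit $\delta\to\infty$ gives (1).

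The numerator and denominator in (2) are nonnegative by the choice of $\gamma_i$. If the denominator is positive, then

$$\delta=-\frac{s\gamma_iD_{ii}}{1+s\gamma_iu_i},\qquad 1+\delta C_{ii}=\frac1{1+s\gamma_iu_i}>0,$$

which gives (3). The denominator vanishes exactly when $s=-1$ and $u_i\ge1/2$. In that case $\gamma_iD_{ii}=1/C_{ii}$, so (3) agrees with (1). The numerator vanishes exactly when $s=1$ and $u_i\le1/2$. ∎

A *pruning process* starts from $C_0=\Sigma$. At each step it chooses an active index by any rule depending on the past, and applies a move with a fresh fair sign. It may halt at any stopping time. Write $C_t$ for the covariance after $t$ moves and $C$ for the final one.

The process is at *level $n$* while $n$ weights are active. By Lemma 1(c), conditionally on the past when it enters a level,

$$\mathbb P(\text{more than $j$ moves are made at this level})\le2^{-j}. \tag{5}$$

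Hence it halts almost surely, after at most two moves per level in expectation.

**Lemma 2.** *Every pruning process has the following properties.*

*(a) $\mathbb EC\preceq\Sigma$.*

*(b) If $0\preceq M\preceq H$ and $\theta\in\mathbb R$, then $\mathbb E\det(I+\theta MC)=\det(I+\theta M\Sigma)$.*

*(c) $\operatorname{tr}(HC)$ has mean $d$ and variance at most $d$.*

*(d) The number of flat weights has mean at most $d$. It is at most $\lceil d\rceil$ with probability at least $1/2$.*

*Proof.* (a) For fixed $g$, the sequence $g^TC_tg$ is a nonnegative martingale by (3). Apply Fatou's lemma.

(b) A determinant is affine along a rank-one direction, so $\det(I+\theta MC_t)$ is a martingale. It is bounded by Lemma 1(b), and bounded convergence applies.

(c), (d) Given $C$, let $Z$ be a sum of independent Bernoulli variables whose parameters are the eigenvalues of $HC$. Its conditional generating function is $\det(I+(z-1)HC)$. By (b), its unconditional generating function is $\det(I+(z-1)H\Sigma)$. Thus $Z$ has the law of a sum of independent Bernoulli variables with total mean $d$, and $\operatorname{Var}Z\le d$. Since $\operatorname{tr}(HC)=\mathbb E[Z\mid C]$, part (c) follows.

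By Lemma 1(b), $Z$ is at least the number of flat weights. Jogdeo and Samuels (1968) proved that if a sum of independent Bernoulli variables has an integer mean, then this mean is a median. Adding one independent Bernoulli variable of mean $\lceil d\rceil-d$ therefore shows that $\mathbb P(Z\le\lceil d\rceil)\ge1/2$. ∎

### A.2 Proof of Theorem 1

Let $f_t(x)=g(x)^TC_tg(x)$ and $Y_t=E_xf_t(x)=\operatorname{tr}(\Lambda C_t)$. Both are martingales, and $Y_0=\overline{PV}$. By Lemma 1(a), the scores $D_{ii}c_i^T\Lambda c_i$ of the active weights sum to at most $Y_t$. So at least half of these weights pass the test in Step 1.

A move at level $n$ has increments

$$\Delta f_t(x)=s\gamma_iD_{ii}(c_i^Tg(x))^2,\qquad \Delta Y_t=s\gamma_iD_{ii}\,c_i^T\Lambda c_i.$$

Assumption (K) and Step 1 give, respectively,

$$E_x(\Delta f_t(x))^2\le\kappa(\Delta Y_t)^2,\qquad|\Delta Y_t|\le\frac4nY_t. \tag{6}$$

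Let $Y_{(n)}$ be the value of $Y$ on entering level $n>m$, and put $\theta=4/n\le1/16$. The $(j+1)$-st move at this level, if it occurs, has $|\Delta Y|\le\theta(1+\theta)^jY_{(n)}$. By (5), the conditional expectation of the sum of squared increments at this level is at most

$$\theta^2Y_{(n)}^2\sum_{j\ge0}\Big(\frac{(1+\theta)^2}2\Big)^j\le\frac{37}{n^2}Y_{(n)}^2.$$

Martingale increments are orthogonal, so $\mathbb EY_{(n-1)}^2\le(1+37/n^2)\,\mathbb EY_{(n)}^2$. Using $\sum_{n>m}n^{-2}\le1/m$, and $e^y-1\le(e-1)y$ on $[0,1]$, we obtain

$$\mathbb E\sum_t(\Delta Y_t)^2\le(e^{37/m}-1)Y_0^2\le\frac{64}mY_0^2.$$

By (6) and Tonelli's theorem,

$$E_x\,\mathbb E\sum_t(\Delta f_t(x))^2\le\frac{64\kappa}mY_0^2 .$$

Hence, for almost every $x$, the martingale $f_t(x)$ is bounded in $L^2$. Its final value has mean $f_0(x)=PV_{full}(x)$ and variance $\mathbb E\sum_t(\Delta f_t(x))^2$. This proves unbiasedness and the mean-square bound.

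At most $m$ weights are active at the end. Lemma 2(d) therefore gives $\mathbb E|S|\le d+m$, and $|S|\le\lceil d\rceil+m$ with probability at least $1/2$. By Markov's inequality, $E_x(PV-PV_{full})^2\le256\kappa Y_0^2/m$ with probability at least $3/4$. Both events hold with probability at least $1/4$, and the Cauchy–Schwarz inequality then bounds $\operatorname{Dis}(C)$. ∎

### A.3 Proof of Theorem 2

(a) The empty sub-network has $\operatorname{Dis}=\overline{PV}$, which suffices if $\rho\ge1/16$. Otherwise $k-d\ge64$, and Theorem 1 applies with $m=k-d$.

(b) Take $V=I$, and split the weights into a first block of size $d+1$ and a second block of size $q$. On the first block, let

$$h=(1,\dots,1)^T/\sqrt{d+1},\qquad P=I-hh^T,\qquad H=LP .$$

Set $H=0$ elsewhere. The effective dimension is $dL/(1+L)\le d$. Below, $o(1)$ refers to $L,q\to\infty$ and is uniform in $C$.

Put $K=\kappa/3\ge3$. The test gradient comes from one of three equally likely classes:

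1. $g=h$.
2. $g\sim N(0,(d+1)P)$ on the first block.
3. $g=q^{-1/2}(\xi_1,\dots,\xi_q)$ on the second block. The $\xi_j$ are independent, equal $\pm\sqrt K$ with probability $1/(2K)$ each, and are zero otherwise.

This problem is realized by the linear model $f_\theta(x)=\theta^Tx$.

The three classes satisfy (K) with constants $1$, $3$ and $K$. If $v_1,v_2,v_3$ are the second moments of $c^Tg$ within the classes, then

$$E_x(c^Tg)^4\le\frac K3\sum_jv_j^2\le3K\Big(\frac13\sum_jv_j\Big)^2 .$$

So (K) holds with constant $\kappa$. In the three classes, $PV_{full}$ tends in $L^1$ to $1$, $0$ and $1$ respectively. In particular, $\overline{PV}=2/3+o(1)$.

Let $C\succeq0$ be supported on $S$, where $|S|\le k$.

*Case 1: $S$ misses a weight $j$ of the first block.* If a vector $c$ on this block has $c_j=0$, then the $j$-th coordinate of $Pc$ is $-h^Tc/\sqrt{d+1}$. Summing over a rank-one decomposition of $C$ gives

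$$h^TCh\le(d+1)\operatorname{tr}(PC). \tag{7}$$

Put $y=h^TCh$. The predictive variance is $y$ in class 1, and by (7) its mean in class 2 is at least $y$. Therefore

$$3\operatorname{Dis}(C)\ge|y-1|+y-o(1)\ge1-o(1).$$

*Case 2: $S$ contains the first block.* Then $m=k-d\ge1$. In class 3, $Q=g^TCg$ is a positive semidefinite quadratic form in at most $m$ of the variables, say $\xi_1,\dots,\xi_m$.

Average first over their signs and then over their permutations. Jensen's inequality gives $E|Q-1|\ge E|yW-1|$ for some $y\ge0$, where

$$W=\frac1m\sum_{j\le m}\xi_j^2=\frac KmB,\qquad B\sim\mathrm{Bin}(m,1/K).$$

Since $EW=1$,

$$E|yW-1|\ge\max\Big\{|y-1|,\ \frac y2E|W-1|\Big\}\ge\min\Big\{\frac12,\ \frac14E|W-1|\Big\}.$$

If $m\le K$, then $E|W-1|\ge\mathbb P(B=0)\ge1/4$.

If $m>K$, then $v=\operatorname{Var}B\ge2m/(3K)\ge2/3$, and the fourth central moment of $B$ is at most $3v^2+v\le9v^2/2$. Hölder's inequality gives $E|B-EB|\ge\sqrt{2v/9}$. Hence $E|W-1|\ge\frac14\sqrt{K/m}$.

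In both cases we have shown that $3\operatorname{Dis}(C)\ge\rho/(16\sqrt3)-o(1)$. Dividing by $3\overline{PV}=2+o(1)$ and using $32\sqrt3<60$ proves the claim for large $L$ and $q$. ∎

### A.4 Proof of Theorem 3

(a) Take $c_0=216^2$, $m=\lceil c_0J/\varepsilon^2\rceil$ and $\alpha=128/m$. Choose a $p\times J$ matrix $\Gamma$ with range $\mathcal G$ and $\Gamma^T\Sigma\Gamma=I$. Put $X=\Gamma^TC\Gamma$. Then (4) says that $\|X-I\|\le\varepsilon$.

A move at $i$ changes $X$ by $sa_ia_i^T$, where $a_i=\sqrt{\gamma_iD_{ii}}\,\Gamma^Tc_i$. Lemma 1(a) gives $\sum_ia_ia_i^T\preceq2X$, with the sum taken over active weights. Define

$$\varphi(X)=\min_{b>\|X-I\|}\big\{b+\alpha\operatorname{tr}(R_++R_-)\big\},\qquad R_\pm=\big(bI\mp(X-I)\big)^{-1}.$$

The minimum is attained, because the expression diverges at both ends of the interval. We have $\varphi(X)\ge\|X-I\|$ and $\varphi(I)=2\sqrt{2J\alpha}=32\sqrt{J/m}$. At the minimizer, the first-order condition and the Cauchy–Schwarz inequality give

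$$\alpha\operatorname{tr}(R_+^2+R_-^2)=1,\qquad\operatorname{tr}(R_++R_-)\le\sqrt{2J/\alpha}=\sqrt{Jm}/8 .$$

Run a pruning process until at most $m$ weights are active or $\|X-I\|>1$. Before that time $\sum_ia_ia_i^T\preceq4I$, so

$$\sum_{i\text{ active}}\Big[\alpha\,a_i^T(R_+^2+R_-^2)a_i+\frac8{\sqrt{Jm}}\,a_i^T(R_++R_-)a_i\Big]\le8 .$$

At level $n>m$, choose the index with the smallest summand. Its vector $a$ satisfies

$$\alpha\,a^T(R_+^2+R_-^2)a\le\frac8n,\qquad a^TR_\pm a\le\frac{\sqrt{Jm}}n\le\frac12 .$$

The second bound shows that the current $b$ remains admissible after either sign. For $R\in\{R_+,R_-\}$, the Sherman–Morrison formula gives

$$\frac12\sum_{s=\pm1}\operatorname{tr}(R^{-1}+saa^T)^{-1}=\operatorname{tr}R+\frac{(a^TR^2a)(a^TRa)}{1-(a^TRa)^2}.$$

The expected increase of $\varphi$ in this move is therefore at most

$$\frac43\cdot\frac8n\cdot\frac{\sqrt{Jm}}n\le\frac{11\sqrt{Jm}}{n^2}.$$

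Each level has at most two moves in expectation. Summing over levels and applying Fatou's lemma, the final matrix satisfies

$$\mathbb E\varphi(X)\le(32+22)\sqrt{J/m}\le\varepsilon/4 .$$

Thus $\|X-I\|\le\varepsilon<1$ with probability at least $3/4$. On this event the process has halted with at most $m$ active weights. By Lemma 2(d), with probability at least $1/4$ this event occurs and there are also at most $\lceil d\rceil$ flat weights.

(b) Let $\Pi$ project onto the $J$ leading eigenvectors of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$. Split $g=g'+g''$, where $g'=\Sigma^{-1/2}\Pi\Sigma^{1/2}g$. Write $|g|_C=(g^TCg)^{1/2}$. Then $|g'|_\Sigma\le|g|_\Sigma$ and $E_x|g''|_\Sigma^2=\tau_J$.

Run the process of part (a) with $\mathcal G$ equal to the range of $\Sigma^{-1/2}\Pi$. By Lemma 2(a) and Markov's inequality, $E_x|g''|_C^2\le9\tau_J$ with probability at least $8/9$. This event and the event in part (a) occur together with probability at least $1/4-1/9>0$. When they do, the triangle inequality and (4) give

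$$\big||g|_C-|g|_\Sigma\big|\le\varepsilon|g|_\Sigma+|g''|_C+|g''|_\Sigma .$$

Taking $L^2(F)$ norms proves the claim.

(c) Keep $V=I$ and the first block from Appendix A.3. Index the second block, on which $H=0$, by the edges of the complete graph on $J$ vertices. Let $\mathcal G$ be spanned by $h$ and the vectors $(y_a-y_b)_{a<b}$ for $y\in\mathbb R^J$. It has dimension $J$.

Suppose that a retuned sub-network satisfies (4). If it missed a weight of the first block, then (7) and Lemma 1(b) would give

$$h^TCh\le(d+1)\operatorname{tr}(HC)/L\le d(d+1)/L .$$

Since $h^T\Sigma h=1$, this contradicts (4) for large $L$. So all $d+1$ weights of the first block are retained.

On the second block, $C$ is diagonal, with entries $w_e=1/D_{ee}$ on the retained edges. We use the standard complete-graph obstruction to sparsification (cf. Batson et al., 2012). By (4), the Laplacian with edge weights $w_e$ differs from $JI-\mathbf 1\mathbf 1^T$ by at most $\varepsilon J$ in operator norm. The same bound then holds for the Euclidean norm of each row of the difference. Also, every vertex has weighted degree at least $(1-\varepsilon)(J-1)\ge J/2$.

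If a vertex meets $r\le J/4$ retained edges, summing over these edges gives

$$\varepsilon^2J^2\ge\sum_e(w_e-1)^2\ge\frac{(J/2-r)^2}r\ge\frac{J^2}{16r}.$$

Every vertex therefore meets at least $\min\{J/4,\,1/(16\varepsilon^2)\}=1/(16\varepsilon^2)$ retained edges. Hence at least $J/(32\varepsilon^2)$ edges are retained. ∎

### A.5 Proof of Theorem 4

In this setting $E_xPV(C;x)=(\sigma_0^2/N)\operatorname{tr}(HC)$ and $\overline{PV}=\sigma_0^2d/N$.

(a) The matrix $HC$ has rank at most $|S|$ and eigenvalues in $[0,1]$, so $\operatorname{tr}(HC)\le k$. Since $\operatorname{Dis}(C)$ is at least the gap between the average variances, the lower bound follows.

For the upper bound we may assume $d\ge1$, because otherwise the empty sub-network suffices. Run Algorithm 1 with $m=0$, so that every retained weight is flat. The martingale $Y_t$ is now bounded, and Lemma 2(c) gives

$$\mathbb E\sum_t(\Delta Y_t)^2=\Big(\frac{\sigma_0^2}N\Big)^2\operatorname{Var}\operatorname{tr}(HC)\le\frac{\overline{PV}^{\,2}}d .$$

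Apply the first inequality in (6) as in Appendix A.2. With probability at least $1/4$, we have both $|S|\le\lceil d\rceil$ and $\operatorname{Dis}(C)\le2\sqrt{\kappa/d}\;\overline{PV}$.

If $|S|>k$, remove any $|S|-k$ weights. By (1), each removal lowers the variance at every input. It lowers the average by exactly $\overline{PV}/d$, because $\operatorname{tr}(HC)=|S|$ under a flat prior. The added relative error is at most

$$\frac{(\lceil d\rceil-k)_+}d\le\Big(1-\frac kd\Big)_++\frac1d .$$

Since $1/d\le\sqrt{\kappa/d}$, the upper bound follows.

(b) As above, $D=0$ and $|S|=\operatorname{tr}(HC)$, which has mean $d$. Put $M=(N/\sigma_0^2)E_x[1_Agg^T]$. Then $0\preceq M\preceq H$ and $\operatorname{tr}(M\Sigma)=\pi_Ad$. The ratio in the statement is $\operatorname{tr}(MC)/\operatorname{tr}(M\Sigma)$.

For $y\in[0,1]$ and real $\theta$, convexity gives $e^{\theta y}\le1+(e^\theta-1)y$. Apply this to each eigenvalue of $MC$, and then use Lemma 2(b):

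$$\mathbb Ee^{\theta\operatorname{tr}(MC)}\le\mathbb E\det\big(I+(e^\theta-1)MC\big)=\det\big(I+(e^\theta-1)M\Sigma\big)\le\exp\big((e^\theta-1)\pi_Ad\big).$$

Markov's inequality with $\theta=\log(1\pm\varepsilon)$ bounds the upper tail by $e^{-\varepsilon^2\pi_Ad/3}$ and the lower tail by $e^{-\varepsilon^2\pi_Ad/2}$. ∎
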